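# A Short Proof of the Convergence of Robust Asymmetrical Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust reinforcement learning (RL) trains agents that tolerate errors in the transition kernel, and the DRASQL-TD algorithm of Ma, Zhao, Chen, Liu, and Ning does this from samples alone. Their main theorem states that the algorithm converges with probability 1 in the tabular case. However, their proof delegates the stochastic analysis to the ODE method, and the standard alternatives need an auxiliary process with a convergence theorem of its own. We give a short proof that needs neither. The noise, evaluated at the fixed point, forms a convergent series. Adding the tail of this series to the error cancels the noise increments exactly, and the theorem then follows from one deterministic inequality. The only theorems quoted are Banach's fixed-point theorem and the convergence of $L^2$-bounded martingales. We also show that the algorithm converges without its shrinking coefficient.

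## 1 Introduction

Reinforcement learning (RL) agents are often trained in a simulator whose dynamics differ from those met in deployment. Robust RL accounts for this difference by optimizing against the worst transition kernel in an uncertainty set (Iyengar, 2005; Wang & Zou, 2021). Ma et al. (n.d.) introduced the $R$-$\tau$-contamination set, for which the worst case is given by an expectile. Their DRASQL-TD algorithm learns a robust Q-function and this expectile together along a single trajectory. Its almost sure convergence is their main result (their Theorem 3.5).

Several techniques are available for results of this kind. They include the action-replay process (Watkins & Dayan, 1992; Regehr & Ayoub, 2021), asynchronous stochastic approximation (Tsitsiklis, 1994; Jaakkola et al., 1994), the ODE method (Borkar & Meyn, 2000), and comparison with a recursion whose target is frozen at the fixed point (Szepesvári & Littman, 1999; Wainwright, 2019). However, each of them builds a second dynamical system, analyzes it, and transfers the conclusion back to the algorithm. A proof that cites one of them is short only because this work is done elsewhere.

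For DRASQL-TD, the second system can be replaced by the tail of a convergent series. Two observations make this possible. First, the update contracts for each individual sample, so the noise matters only at the fixed point, where it is bounded. Second, a tail tends to zero automatically, and it cancels the noise whatever the slope of the asymmetrical penalty. Both devices have precedents, which are credited in Section 3.4.

The contributions are as follows.

- We prove the convergence theorem in full, using no result of Ma et al. and no stochastic approximation theorem, not even the scalar Robbins–Monro theorem.
- The proof covers arbitrary initial tables and non-monotone step sizes. In particular, it derives from ergodicity that every state-action pair receives an infinite total step size.
- We extend the theorem to the shrinking coefficient $\widetilde\gamma=1$, where the limit solves the original robust Bellman equation.

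## 2 Preliminary

### 2.1 Markov Decision Process

Consider a Markov decision process $(\mathcal S,\mathcal A,P,r,\gamma)$ with finite $\mathcal S$ and $\mathcal A$ and with $\gamma\in[0,1)$. Write $z=(s,a)$ for a state-action pair. Each $z$ has a reward $r(z)$, a nominal next-state law $P_z$, and a contaminated next-state law $\widetilde p_z$.

A behavior policy $\pi_b$ generates a trajectory $z_t=(s_t,a_t)$. Let $\mathcal F_t$ be the history up to and including $z_t$. Given $\mathcal F_t$, the sample $\xi_t=(s_{t+1},s'_{t+1})$ has marginals $P_{z_t}$ and $\widetilde p_{z_t}$, and its two components may be dependent. The action $a_{t+1}$ is then drawn from $\pi_b(\cdot\,|\,s_{t+1})$.

### 2.2 The DRASQL-TD Algorithm

Fix $R\in[0,1]$, $\tau\in(0,\frac12]$, and a shrinking coefficient $\widetilde\gamma\in(0,1)$. Put $u(v)=\min\{\tau v,(1-\tau)v\}$.

The algorithm maintains two tables, which we collect in one vector $x=(Q,\widetilde Q)$. Its coordinates are indexed by $i=(z,j)$, with $x(z,1)=Q(z)$ and $x(z,2)=\widetilde Q(z)$. Throughout, $\|\cdot\|$ is the maximum norm and $V(s)=\max_aQ(s,a)$. For a sample $\xi=(s,s')$, define the increments

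$$
\begin{aligned}
h_{z,1}(x,\xi)&=r(z)+\gamma(1-R)V(s)+\gamma R\,\widetilde Q(z)-Q(z),\\
h_{z,2}(x,\xi)&=u\big(\widetilde\gamma V(s')-\widetilde Q(z)\big).
\end{aligned}\tag{1}
$$

For a given sequence of step sizes $\alpha_t$, DRASQL-TD (Ma et al., Algorithm 1) is the recursion

$$
x_{t+1}(i)=x_t(i)+\alpha_t(i)\,h_i(x_t,\xi_t),\qquad \alpha_t(i)=\alpha_t\mathbf 1\{z_t=z\}\quad\text{for } i=(z,j).\tag{2}
$$

The associated robust Bellman operator (their Equation (15)) is

$$
\mathcal Tx(i)=x(i)+\mathbb E_z\,h_i(x,\xi),\tag{3}
$$

where $\mathbb E_z$ averages over $s\sim P_z$ and $s'\sim\widetilde p_z$.

### 2.3 Two Standard Facts

We quote the following results.

- **Banach's theorem.** If $\|\mathcal Tx-\mathcal Tx'\|\le\kappa\|x-x'\|$ on $\mathbb R^n$ for some $\kappa<1$, then $\mathcal T$ has exactly one fixed point.
- **Martingale convergence** (Williams, 1991, Section 12.1). If $D_t$ is $\mathcal F_{t+1}$-measurable, $\mathbb E[D_t\mid\mathcal F_t]=0$, and $\sum_t\mathbb ED_t^2<\infty$, then $\sum_tD_t$ converges almost surely.

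## 3 Methodology

This section begins with the one property of the increments that the proof needs. We then state the convergence theorem, remove the shrinking coefficient, and compare the argument with earlier proofs.

### 3.1 Contraction of a Single Sample

Let $\beta=\max\{\gamma,\widetilde\gamma\}<1$.

**Proposition 3.1.** *For all vectors $x,x'$, every coordinate $i$, and every sample $\xi$, there are numbers $c\in[\tau,1]$ and $d$ such that*

$$
h_i(x,\xi)-h_i(x',\xi)=c\,\big[d-(x(i)-x'(i))\big],\qquad |d|\le\beta\|x-x'\|.\tag{4}
$$

*Consequently, $\mathcal T$ has a unique fixed point $x^*=(Q^*,\widetilde Q^*)$.*

*Proof.* Let $\Delta$ denote the value at $x$ minus the value at $x'$. Both $|\Delta V(s)|$ and $|\Delta\widetilde Q(z)|$ are at most $\|x-x'\|$ for all $s$ and $z$.

For $i=(z,1)$, take $c=1$ and $d=\gamma(1-R)\Delta V(s)+\gamma R\,\Delta\widetilde Q(z)$.

For $i=(z,2)$, take $d=\widetilde\gamma\,\Delta V(s')$, and let $c\in[\tau,1-\tau]$ be the slope of the chord of $u$ between its two arguments. If the arguments coincide, take $c=\tau$.

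By (3) and (4),

$$
|\Delta\mathcal Tx(i)|=\big|\mathbb E_z[(1-c)\Delta x(i)+cd]\big|\le\big(1-\tau(1-\beta)\big)\|x-x'\|,
$$

so Banach's theorem applies. ∎

### 3.2 Convergence of DRASQL-TD

**Assumption 3.2.** *The chain $(z_t)$ is uniformly ergodic, and its stationary law $\mu$ is positive on every state-action pair.*

Put $\delta=\frac12\min_z\mu(z)$, and choose $m\ge1$ so that all $m$-step transition probabilities are within $\delta$ of their limits. Then

$$
\mathbb P(z_{t+m}=z\mid\mathcal F_t)\ge\delta>0\qquad\text{for all } t \text{ and } z.\tag{5}
$$

We use the assumption only through (5).

**Theorem 3.3** (Ma et al., Theorem 3.5). *Let Assumption 3.2 hold, and let $\alpha_t\in(0,1]$ satisfy $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Then, from any initial tables and any initial state, $Q_t\to Q^*$ and $\widetilde Q_t\to\widetilde Q^*$ with probability 1.*

*Proof.* See Appendix A. ∎

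The original statement prints the second step-size condition as $\sum_t\alpha_t^2\le\infty$, and it leaves the positivity of $\mu$ implicit in the word "ergodic". Section 4 shows that the theorem is false unless both are read as above.

### 3.3 Removing the Shrinking Coefficient

Ma et al. take $\widetilde\gamma<1$ to make $\mathcal T$ a contraction, at the price of moving its fixed point. Convergence does not require this. Recall that the $\tau$-expectile $e_\tau(V;\widetilde p_z)$ is the unique root $e$ of $\sum_{s'}\widetilde p_z(s')\,u(V(s')-e)=0$.

**Corollary 3.4.** *For $\widetilde\gamma=1$, the operator $\mathcal T$ still has a unique fixed point, and Theorem 3.3 still holds. The limit satisfies the robust Bellman equation*

$$
Q^*(z)=r(z)+\gamma(1-R)\sum_sP_z(s)V^*(s)+\gamma R\,e_\tau(V^*;\widetilde p_z).\tag{6}
$$

*Proof.* See Appendix B. ∎

### 3.4 Comparison with Related Proofs

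We compare complete arguments, counting the stochastic approximation results that each one invokes.

- **The ODE method.** Ma et al. prove that $\mathcal T$ contracts, bound the variance of a noise term that depends on the iterate, and cite Theorem 2.2 of Borkar & Meyn (2000). That theorem rests on a stability analysis of a rescaled ODE and on tracking ODE trajectories. It is also stated for synchronous updates, so the single-trajectory recursion (2) needs a further argument.

- **Asynchronous stochastic approximation.** One can instead combine the contraction of $\mathcal T$ and Step 1 of Appendix A with the theorem of Tsitsiklis (1994); see also Jaakkola et al. (1994). Mihatsch & Neuneier (2002) and Shen et al. (2014) treat nonlinear temporal differences through results of this type. Tsitsiklis's proof needs a convergence lemma for averaged noise, a rescaling argument for boundedness, and an induction over shrinking boxes. In Appendix A, boundedness and convergence both come from the single inequality (8).

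- **Action replay.** The elementary proof of Regehr & Ayoub (2021), following Watkins & Dayan (1992), builds a second Markov decision process from the trajectory and quotes the Robbins–Monro theorem to identify its limit. It treats updates that are linear in the temporal difference.

- **Noise at the fixed point.** The closest arguments are those of Szepesvári & Littman (1999) and Wainwright (2019), from which we take the idea of evaluating the sampled update at $x^*$. For Q-learning, they compare the error with an averaged noise process $W_{t+1}=(1-\alpha_t)W_t+\alpha_tw_t$, which must be analyzed separately. Belomestny et al. (2026, Lemma 2) start from a convergent noise series, as we do, but then pass to weighted noise sums. We never average the noise. This is especially useful for the asymmetrical update, whose effective step size $\alpha_tc$ depends on the same sample as the noise.

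The other ingredients are also known. Chord slopes are used by Mihatsch & Neuneier, Shen et al., and Ma et al. to show that the mean operator contracts, and we apply them before averaging. Shifting an iterate by the tail of its noise series is a classical device (Delyon et al., 1999; Kushner & Yin, 2003). Step 1 of Appendix A is a truncation argument of conditional Borel–Cantelli type, and Step 4 is a form of the usual argument for asynchronous contractions (Bertsekas & Tsitsiklis, 1989). Our contribution is the combination, which leaves no auxiliary recursion to analyze.

The general theorems above also cover algorithms that contract only on average. Our proof does not, because it relies on (4) holding for each sample.

## 4 Examples

Two examples show that our reading of the hypotheses does not weaken the original theorem.

### 4.1 Step Sizes That Are Not Square Summable

Take $\mathcal S=\{0,1\}$, one action, uniform transitions, $r(s)=s$, $R=0$, $\gamma\in(0,1)$, and $\alpha_t\equiv1$. Then $Q^*(1)-Q^*(0)=1$, and the update is $Q_{t+1}(s_t)=s_t+\gamma Q_t(s_{t+1})$. Almost surely, the transitions $0\to0$ and $0\to1$ both occur infinitely often. Convergence to $Q^*$ would therefore force $\gamma Q^*(0)=Q^*(0)=\gamma Q^*(1)$, a contradiction.

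### 4.2 Pairs with Zero Stationary Probability

Suppose that $\mu(z)=0$ for some $z$, and start the chain from $\mu$. Almost surely $z$ is never visited, so $Q_t(z)=Q_0(z)$ for all $t$. Convergence to $Q^*$ fails whenever $Q_0(z)\ne Q^*(z)$.

## 5 Conclusion

We proved the convergence of DRASQL-TD from a one-sample identity, one martingale per coordinate, and one deterministic inequality. The key step is to add the remaining fixed-point noise to the error, which makes the usual auxiliary process unnecessary. A rescaling then shows that the algorithm also converges without shrinking, to the solution of the original robust Bellman equation.

## References

Belomestny, D., Gasnikov, A., Gladin, E., Naumov, A., Rubtsov, A., Sapronov, Y., Tiapkin, D., and Yudin, N. Mathematical methods of reinforcement learning. *arXiv preprint arXiv:2607.06935*, 2026.

Bertsekas, D. P. and Tsitsiklis, J. N. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

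Borkar, V. S. and Meyn, S. P. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization*, 38(2):447–469, 2000.

Delyon, B., Lavielle, M., and Moulines, E. Convergence of a stochastic approximation version of the EM algorithm. *Annals of Statistics*, 27(1):94–128, 1999.

Iyengar, G. N. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

Jaakkola, T., Jordan, M. I., and Singh, S. P. On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, 6(6):1185–1201, 1994.

Kushner, H. J. and Yin, G. G. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2nd edition, 2003.

Ma, X., Zhao, J., Chen, R., Liu, Z., and Ning, C. Bridging the sim-to-real gap with deep robust asymmetrical Q-learning. Manuscript, n.d.

Mihatsch, O. and Neuneier, R. Risk-sensitive reinforcement learning. *Machine Learning*, 49:267–290, 2002.

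Regehr, M. T. and Ayoub, A. An elementary proof that Q-learning converges almost surely. *arXiv preprint arXiv:2108.02827*, 2021.

Shen, Y., Tobia, M. J., Sommer, T., and Obermayer, K. Risk-sensitive reinforcement learning. *Neural Computation*, 26(7):1298–1328, 2014.

Szepesvári, C. and Littman, M. L. A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation*, 11(8):2017–2060, 1999.

Tsitsiklis, J. N. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

Wainwright, M. J. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. *arXiv preprint arXiv:1905.06265*, 2019.

Wang, Y. and Zou, S. Online robust reinforcement learning with model uncertainty. *Advances in Neural Information Processing Systems*, 34:7193–7206, 2021.

Watkins, C. J. C. H. and Dayan, P. Q-learning. *Machine Learning*, 8:279–292, 1992.

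Williams, D. *Probability with Martingales*. Cambridge University Press, 1991.

## A Proof of Theorem 3.3

*Proof.* **Step 1: Every coordinate receives an infinite total step size.** Fix $i$ and an integer $n\ge1$, and let $N_t=\sum_{k\le t}\alpha_k(i)$. Since $N_t\le n$ implies $N_{t+m}\le n+m$,

$$
\sum_{t\ge0}\alpha_{t+m}(i)\,\mathbf 1\{N_t\le n\}\le n+m .
$$

Take expectations, conditioning the $t$-th term on $\mathcal F_t$. By (5) and $\mathbb P(N_t\le n)\ge\mathbb P(N_\infty\le n)$,

$$
\delta\,\mathbb P(N_\infty\le n)\sum_{t\ge0}\alpha_{t+m}\le n+m .
$$

The series diverges, so $\mathbb P(N_\infty\le n)=0$ for every $n$. Hence $\sum_t\alpha_t(i)=\infty$ almost surely.

**Step 2: The noise series at the fixed point converges.** Let $i=(z,j)$. The term $\alpha_t(i)h_i(x^*,\xi_t)$ is $\mathcal F_{t+1}$-measurable and vanishes unless $z_t=z$. By (3), its conditional mean given $\mathcal F_t$ is $\alpha_t(i)[\mathcal Tx^*(i)-x^*(i)]=0$. Its absolute value is at most a constant times $\alpha_t$, because $\xi_t$ takes finitely many values. Since $\sum_t\alpha_t^2<\infty$, martingale convergence shows that, almost surely, the tails

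$$
M_t(i)=\sum_{k\ge t}\alpha_k(i)\,h_i(x^*,\xi_k)\tag{7}
$$

exist and tend to $0$.

Fix a sample path on which the conclusions of Steps 1 and 2 hold for all $i$. The rest of the proof is deterministic.

**Step 3: The tail cancels the noise.** Put $y_t=x_t-x^*+M_t$. By (2), (7), and (4),

$$
\begin{aligned}
y_{t+1}(i)-y_t(i)&=\alpha_t(i)\big[h_i(x_t,\xi_t)-h_i(x^*,\xi_t)\big]\\
&=b_t(i)\big[d_t(i)+M_t(i)-y_t(i)\big],
\end{aligned}
$$

where $\tau\alpha_t(i)\le b_t(i)\le1$ and $|d_t(i)|\le\beta\|y_t-M_t\|$. Therefore

$$
|y_{t+1}(i)|\le\big(1-b_t(i)\big)\,|y_t(i)|+b_t(i)\,\big(\beta\|y_t\|+2\|M_t\|\big).\tag{8}
$$

**Step 4: Inequality (8) forces $y_t\to0$.** Choose $K\ge\|y_0\|$ so large that $\beta K+2\sup_t\|M_t\|\le K$. By (8) and induction, $\|y_t\|\le K$ for all $t$. Thus $L=\limsup_t\|y_t\|$ is finite.

Let $\ell>\beta L$. From some time $t_0$ on we have $\beta\|y_t\|+2\|M_t\|\le\ell$, and then (8) gives $|y_{t+1}(i)|-\ell\le(1-b_t(i))(|y_t(i)|-\ell)$. Iterating,

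$$
|y_t(i)|-\ell\le K\prod_{k=t_0}^{t-1}\big(1-b_k(i)\big)\le K\exp\Big(-\tau\sum_{k=t_0}^{t-1}\alpha_k(i)\Big).
$$

The right-hand side tends to $0$ by Step 1. There are finitely many coordinates, so $L\le\ell$. Letting $\ell\downarrow\beta L$ gives $L\le\beta L$, and hence $L=0$. Finally, $x_t-x^*=y_t-M_t\to0$. ∎

## B Proof of Corollary 3.4

*Proof.* Choose $\theta\in(\gamma,1)$ and set $\gamma'=\gamma(1-R)+\gamma R/\theta$, so that $\gamma'\le\gamma/\theta<1$. Choose $R'\in[0,1]$ with $\gamma'R'=\gamma R/\theta$. Then $\gamma'(1-R')=\gamma(1-R)$. Moreover,

$$
\gamma R\,\widetilde Q=\gamma'R'\,(\theta\widetilde Q),\qquad \theta\,u(V-\widetilde Q)=u(\theta V-\theta\widetilde Q).
$$

Hence the invertible map $(Q,\widetilde Q)\mapsto(Q,\theta\widetilde Q)$ turns the recursion (2) and the operator (3) with parameters $(\gamma,R,1)$ into those with parameters $(\gamma',R',\theta)$. Proposition 3.1 and Theorem 3.3 apply to the latter, which gives the unique fixed point and the convergence.

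For $\widetilde\gamma=1$, the fixed-point equation at $(z,2)$ says that $\widetilde Q^*(z)=e_\tau(V^*;\widetilde p_z)$. Substituting this into the equation at $(z,1)$ gives (6). ∎
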